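\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gap}{\operatorname{gap}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]

\begin{document}
\title{Optimal Rounding of Random Packing Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how well fractional solutions of a random packing program can be rounded when the objective function and the solution are chosen after the matrix is seen. Let $A\in\{0,1\}^{m\times n}$ have $k$ randomly placed ones in each row, and let $d=mk/n$. Madan and Sen rounded solutions of $Ax\le1$ with a constant-factor loss in the objective and an error that depends on $d$, on $\ln m$ and on the spread of the weights. The bounds known for column-sparse programs depend on the largest column sum. We show that the parameter governing the problem is
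\[
D=\Theta\Big(1+d+\frac{\ln k}{\ln(e+(\ln k)/d)}\Big).
\]
We define an explicit integer $\tau\sim\min\{k,\ln D/\ln\ln D\}$ and give a deterministic rounding with error at most $\tau+4$ and no loss in the objective, for all nonnegative weights. When $k\le n^{1-\eps}$, $m$ is polynomial in $n$ and $\tau$ exceeds a constant, the optimal error lies between $\tau-2$ and $\tau+2$.

For such $m$ and $k$ we also determine the whole trade-off between error and approximation, up to constant factors. In particular, for every capacity $b<k$ the integrality gap is $\Theta(\min\{(D/\ln D)^{1/b},n/k\})$, and a polynomial-time rounding attains it. This beats the column-sparse bound by a factor $(\ln D)^{1/b}$ even when all column sums are comparable. We apply the result to weighted $b$-matching in random hypergraphs.
\end{abstract}

\section{Introduction}
A weighted packing integer program asks for the maximum of $c\cdot z$ subject to $Az\le b$ and $z\in\{0,1\}^n$. Here $A\in\{0,1\}^{m\times n}$, $c\ge0$, and the integer $b\ge1$ is the capacity of every row. The usual approach is to solve the linear relaxation and round its solution $x$ to an integral vector $z$. For $b=1$ we call $\|Az\|_\infty$ the \emph{error} of the rounding. The independent rounding of Raghavan and Thompson \cite{RT} preserves the objective in expectation and has error $O(\ln m/\ln\ln m)$.

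Madan and Sen \cite{MS} asked how much better one can do on a random matrix. Let $\mathcal A_k^{m\times n}$ be the distribution whose rows are independent uniformly random $k$-subsets of $[n]$, and let $d=mk/n$ be the average column sum. For weights in $[1/p,1]$, their main theorem retains a constant fraction of the objective with error $O(\ln Q/\ln\ln Q)$, where $Q=(1+pd)\ln m$. For $d\le\ln m$ they also obtain a feasible solution with approximation factor $O(\max\{p\ln m,\ln^2m\}^{1/b})$.

Bounds free of $p$ come from the theory of column-sparse programs, in terms of the largest column sum $\Delta$. There the error is $O(\ln\Delta/\ln\ln\Delta)$ and the approximation factor is $O(\Delta^{1/b})$ \cite{Sri06,BKNS,HS}. The factor $\Delta^{1/b}$ is the integrality gap in the worst case \cite{BKNS}. To our knowledge these are also the best bounds available for $\mathcal A_k^{m\times n}$ with general $k$ and arbitrary weights. We show that neither is the right answer for this distribution, and we find the right answers.

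\subsection{Main results and some applications}
Assume $2\le k\le n$ and put $\pi(t)=\binom kt k^{-t}$. Define
\begin{equation}\label{def}
D=\min\Big\{r\in\mathbb Z,\ r\ge3:\ \Big(\frac{ed}{r}\Big)^r\le\frac1k\Big\},\qquad
\tau=\min\{t\in\mathbb Z,\ t\ge1:\ D\pi(t)\le1\}.
\end{equation}
Thus $D$ is the column sum that the Chernoff bound allows to a $1/k$ fraction of the columns. It has the order displayed in the abstract, and $\tau=(1+o(1))\min\{k,\ln D/\ln\ln D\}$ as $\tau\to\infty$.

For fixed $\eps\in(0,1)$, the \emph{polynomial range} is $k\le n^{1-\eps}$, $m\le n^{1/\eps}$. In this range, ``with high probability'' (w.h.p.) means with probability $1-o(1)$ as $n\to\infty$, uniformly in the other parameters.

\begin{theorem}\label{thm:error}
Let $A\sim\mathcal A_k^{m\times n}$.
\begin{enumerate}
\item[(a)] For all $m,n,k$, the following holds with probability at least $1-1/(mn)$. Given any $c\ge0$ and any $x\in[0,1]^n$ with $Ax\le1$, a deterministic polynomial-time algorithm finds $z\in\{0,1\}^n$ with
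\[
c\cdot z\ge c\cdot x\qquad\text{and}\qquad\|Az\|_\infty\le\tau+4 .
\]
If $\tau\ge14$, the error is at most $\tau+2$.
\item[(b)] In the polynomial range, if $\tau\ge\tau_0(\eps)$, then w.h.p.\ there are $c\in\{0,1\}^n$ and $x\in[0,1]^n$ with $Ax\le1$ such that every $z\in\{0,1\}^n$ with $c\cdot z\ge c\cdot x$ has $\|Az\|_\infty\ge\tau-2$.
\end{enumerate}
\end{theorem}

To describe the loss when less error is allowed, define for integers $1\le b\le t$
\[
\gap_{b,t}(A)=\sup_{c\ge0,\ c\ne0}\
\frac{\max\{c\cdot x:\ x\in[0,1]^n,\ Ax\le b\}}{\max\{c\cdot z:\ z\in\{0,1\}^n,\ Az\le t\}} .
\]
For $t=b$ this is the integrality gap. For $t\ge k$ it equals $1$.

\begin{theorem}\label{thm:gap}
Let $A\sim\mathcal A_k^{m\times n}$ in the polynomial range, and let $1\le b\le t<k$. Then w.h.p.
\[
\gap_{b,t}(A)=\Theta\Big(1+\frac bt\,G_t\Big),\qquad\text{where}\quad
G_t=\min\Big\{\Big(\frac{D}{\ln D}\Big)^{1/t},\ \frac nk\Big\}.
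\]
Moreover, w.h.p.\ a randomized algorithm with polynomial expected running time rounds every $x\in[0,1]^n$ with $Ax\le b$ to a vector $z\in\{0,1\}^n$ with $Az\le t$ and $\E z_j\ge x_j/O(1+bG_t/t)$ for all $j$. The implied constants depend only on $\eps$.
\end{theorem}

\noindent{\bf Remarks.}
(i) Take $k=\lceil\ln n\rceil$ and $m=\lceil n/\ln n\rceil$. Then $\Delta$ has order $\ln n/\ln\ln n$, while $D$ has order $\ln\ln n/\ln\ln\ln n$. The earlier error bounds are $O(\ln\ln n/\ln\ln\ln n)$. The optimal error is asymptotic to $\ln\ln\ln n/\ln\ln\ln\ln n$.

(ii) If $d\ge\ln n$, then $D$ and $\Delta$ both have order $d$, and the order of the bound in Theorem~\ref{thm:error}(a) was known. What is new there is the determination of the error to within $2$, and the factor $(\ln D)^{1/t}$ in Theorem~\ref{thm:gap}.

(iii) In the example $m=k=\sqrt n$ of \cite{MS}, the approximation factor improves from $(\ln n\cdot\max\{p,\ln n\})^{1/b}$ to the optimal order $(\ln n/(\ln\ln n)^2)^{1/b}$.

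(iv) Settling for a constant fraction of the objective, as \cite{MS} does, leaves the leading term of the error unchanged. Indeed $D>(\tau-1)!$. So for fixed $\delta\in(0,1)$ and $t=\lceil(1-\delta)\tau\rceil$, Theorem~\ref{thm:gap} gives $\gap_{1,t}(A)\to\infty$ as $\tau\to\infty$.

(v) The lower bounds concern the worst objective function for the given matrix. We do not claim optimality when the spread $p$ of the weights is restricted.

\subsection{An overview and related work}
The upper bounds start from an ordering of the columns in which each column has only $O(D)$ rows in common with its predecessors. Sampling with alteration \cite{Sri01,BKNS} along this ordering, derandomized by a pessimistic estimator \cite{Rag}, gives Theorem~\ref{thm:error}(a).

The factor $\ln D$ comes from independent sets in hypergraphs with few short cycles, a subject that goes back to Ajtai, Koml\'os, Pintz, Spencer and Szemer\'edi \cite{AKPSS}. Versions with a guarantee for each vertex are due to Martinsson and Steiner \cite{MaS} for graphs, and to \cite{Dha,DLMVY,YZ} for hypergraphs. We use a theorem of Yu and Zhang \cite{YZ}. It does not apply directly, because every row of $A$ creates a complete hypergraph of conflicts. We first remove the short cycles by sampling, following Duke, Lefmann and R\"odl \cite{DLR}; see \cite{DLMVY} for an ordered version of that step. The work lies in making it succeed for every fractional solution at once, with constants independent of $t$. When $G_t$ approaches $n/k$ there are too many short cycles for this. We then use a greedy partition, in the spirit of the colouring of random graphs \cite{GM}.

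The lower bounds are first-moment arguments. When $D$ is much larger than $d$, we apply them to a denser random matrix that we find among the columns of $A$ by rejection sampling.

Earlier work on random integer programs includes additive gaps for programs with few constraints and a random objective \cite{DF,BDM}, and the gap of random hitting set with unit weights \cite{ADG}. For worst-case set packing, recent algorithms such as \cite{TZ} improve the constant in front of $\Delta$, and a factor $\Omega(\Delta)$ is unavoidable unless $\mathrm{NP}\subseteq\mathrm{BPP}$ \cite{LST}.

\section{A rounding procedure using an ordering of the columns}
\subsection{The framework and some notation}
We identify row $i$ with a set $R_i\subseteq[n]$, and write $q=k/n$ and $N=1/q$, so that $d=mq$. A row contains $r$ given columns with probability at most $q^r$. A set of columns is \emph{$t$-feasible} if every row contains at most $t$ of them. From the definitions,
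\begin{equation}\label{basic}
\begin{gathered}
ed<D\le\max\{e^2d,\ln k\}+3,\qquad 2\le\tau\le k+1,\\
\pi(t+1)\le\frac{\pi(t)}{t+1},\qquad t^{-t}\le\pi(t)\le\frac1{t!}\quad(1\le t\le k).
\end{gathered}
\end{equation}
For $y\ge0$ let $y(T)=\sum_{u\in T}y_u$, and let $\sigma_r(y;T)$ be the $r$-th elementary symmetric polynomial in $(y_u)_{u\in T}$. By Maclaurin's inequality,
\begin{equation}\label{mac}
\sigma_r(y;T)\le\pi(r)\,y(R_i)^r\le y(R_i)^r/r!\qquad\text{for }T\subseteq R_i .
\end{equation}
If $X$ is binomial or hypergeometric with mean at most $\mu$, the Chernoff bounds give
\begin{equation}\label{chernoff}
\Pr[X\ge T]\le(e\mu/T)^T\quad(T>0),\qquad
\Pr[X\ge(1+\eta)\mu]\le e^{-\eta^2\mu/3}\quad(0<\eta\le1).
\end{equation}
The same bounds hold for a sum of $m$ variables in $[0,1]$, each of which has conditional mean at most $\mu/m$ given the past.

\subsection{The ordering}
\begin{lemma}\label{lem:order}
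With probability at least $1-1/(mn)$, the columns can be ordered in polynomial time so that, for every column $j$, at most $5D$ rows contain both $j$ and an earlier column.
\end{lemma}
\begin{proof}
Fix a set $S$ of $s\ge1$ columns. Let $X_S$ be the sum of $|R_i\cap S|$ over the rows with $|R_i\cap S|\ge2$. Put
\[
\theta=\max\Big\{\frac Dd,\ \sqrt{\frac{D}{dqs}}\Big\}>1,\qquad u=\theta qs .
\]
Since $\Pr[|R_i\cap S|=r]\le(qs)^r/r!$ and the rows are independent,
\[
\E\,\theta^{X_S}\le(e^u-u)^m\le\exp(m\min\{u,u^2\})\le e^{Ds}.
\]
The last step holds because $mu=Ds$ if the first term defines $\theta$, and $mu^2=Ds$ if the second does.

By \eqref{def} and \eqref{basic}, $\theta^D\ge e^Dk$ and $\theta^2\ge e/(qs)$. Hence $\theta^{D+2}\ge e^D\cdot en/s$. As $5D\ge3(D+2)$, Markov's inequality gives
\[
\Pr[X_S\ge5Ds]\le e^{-2Ds}\Big(\frac s{en}\Big)^{3s}.
\]
There are at most $(en/s)^s$ sets of size $s$, and $(s/(en))^s$ decreases on $[1,n]$. The probability that some nonempty $S$ has $X_S\ge5D|S|$ is therefore at most
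\[
(en)^{-2}\sum_{s\ge1}e^{-2Ds}\le\frac1{Dn^2}\le\frac1{mn},
\]
where we used $m=dn/k\le Dn$.

Outside this event, every nonempty $S$ has a column that lies in at most $5D$ rows containing another member of $S$. Starting from $S=[n]$, repeatedly remove such a column and give it the last free position.
\end{proof}

In Sections 2 and 3 we assume this event and number the columns in this order. Figure~\ref{alg} gives the algorithm for Theorem~\ref{thm:error}(a).

\begin{figure}[ht]
\fbox{\parbox{0.95\textwidth}{\small
\begin{center}Algorithm {\bf Ordered Rounding}\end{center}
Input: $c\ge0$, $x\in[0,1]^n$ with $Ax\le1$, and an integer $t\ge2$.
\begin{enumerate}
\item Let $J=\{j:x_j>t/(t+1)\}$ and $t_i=t-|R_i\cap J|$. Set $y_j=0$ for $j\in J$, and $y_j=(1+1/t)x_j$ otherwise.
\item Consider the multilinear polynomial
\[
F(y)=\sum_jc_jy_j\big(1-P_j(y)\big),\qquad P_j(y)=\sum_{i:\,j\in R_i}\sigma_{t_i}\big(y;R_i\cap[j-1]\big).
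\]
For each $j\notin J$ in turn, set $y_j$ to $0$ or $1$ so that $F$ does not decrease.
\item Return $J\cup\{j:\ y_j=1,\ P_j(y)=0\}$.
\end{enumerate}}}
\caption{Rounding with no loss in the objective}\label{alg}
\end{figure}

\subsection{Error bound}
\begin{proof}[Proof of Theorem~\ref{thm:error}(a)]
Take $t=\tau+2$ if $\tau\ge14$, and $t=\tau+4$ otherwise. In both cases $5e\,\tau!/t!\le1/(t+1)$.

Consider the vector $y$ of Step 1. A row contains at most one member of $J$. If it contains none, then $t_i=t$ and $y(R_i)\le1+1/t$. If it contains one, then $t_i=t-1$ and $y(R_i)\le1/t$. In either case \eqref{mac} and \eqref{basic} give
\[
\sigma_{t_i}(y;R_i)\le\frac{e\,\pi(t-1)}{t}\le\frac{e\,\pi(\tau)\,\tau!}{t!}\le\frac{e\,\tau!}{D\,t!}.
\]
At most $5D$ terms of $P_j(y)$ are nonzero, so $P_j(y)\le1/(t+1)$. Hence $F(y)\ge\sum_{j\notin J}c_jx_j$. Step 2 preserves this inequality. It takes polynomial time, because the polynomials $\sigma_r$ can be evaluated by dynamic programming.

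At the end each $P_j(y)$ is a nonnegative integer. So the columns returned outside $J$ have weight at least $F(y)$, and the total weight is at least $c\cdot x$. If row $i$ contained $t_i+1$ returned columns outside $J$, the last of them would have $P_j(y)\ge1$. The output is therefore $t$-feasible.
\end{proof}

\noindent{\bf Remark.} If the weights lie in $[1/p,1]$, the fractional optimum is at least $n/(pk)$. The columns with more than $2pd$ ones carry $x$-mass at most $m/(2pd)=n/(2pk)$. We may discard them, as a footnote in \cite{MS} does for unit weights. The algorithm then retains half of the optimum with $D$ replaced by $3+\lceil pd\rceil$. So the factor $\ln m$ in the parameter $Q$ of \cite{MS} can be dropped for all $m,n,k$.

\section{Analysis of the approximation factor}
We prove the algorithmic part of Theorem~\ref{thm:gap}, which implies the upper bound on $\gap_{b,t}$. It suffices to treat $b=t$. Indeed, the columns with $x_j>b/t$ form a $t$-feasible set, and the other coordinates, multiplied by $t/b$, form a fractional solution for capacity $t$. With probability $1/2$ we return that set, and otherwise we round that solution.

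So let $x\in[0,1]^n$ satisfy $Ax\le t$. We need a random $t$-feasible set that contains each $j$ with probability $\Omega(x_j/G_t)$. None of the events that we require of $A$ will involve $x$. We begin with a bound that holds for all $m,n,k$.

\begin{lemma}\label{lem:alter}
In polynomial time one can sample a $t$-feasible set that contains each $j$ with probability at least $x_j/(2e(10D)^{1/t})$.
\end{lemma}
\begin{proof}
Sample each $j$ independently with probability $\rho x_j$, where $\rho=(10D)^{-1/t}/e$. Discard $j$ if some row through it contains $t$ earlier sampled columns. This event is independent of the sampling of $j$. By Lemma~\ref{lem:order} and \eqref{mac}, its probability is at most $5D(\rho t)^t/t!\le5D(e\rho)^t=1/2$.
\end{proof}

From now on we are in the polynomial range, so $N\ge n^\eps$, and $n$ is large in terms of $\eps$. Put $\Lambda=D^{1/t}$.

\subsection{Sparse matrices: $\Lambda\le N^{3/4}$}
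Here $G_t=(D/\ln D)^{1/t}$. Let $K=K(\eps)\ge4$ be a large constant. If $\ln D\le K^t$, then $\Lambda\le KG_t$ and Lemma~\ref{lem:alter} suffices. Otherwise $\ln\Lambda>K^t/t\ge Kt$, so we may assume
\begin{equation}\label{large}
\Lambda\ge e^{Kt}.
\end{equation}

\begin{lemma}\label{lem:codeg}
Let $\kappa=27/\eps$. The following hold w.h.p.
\begin{enumerate}
\item[(i)] For $2\le s\le t$, any $s$ columns lie together in at most $\Lambda^{t+1-s-1/6}$ rows.
\item[(ii)] If $t=1$, then for every set $S$ of $s\ge1$ columns, at most $\kappa s+s^2D^{-1/6}$ rows contain two or more members of $S$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a fixed set of $s$ columns, the number of rows in question is binomial. Let $\mu$ be its mean and $T$ the claimed bound. We have $q\Lambda\le N^{-1/4}$ and $\Lambda^{1/6}\le N^{1/8}$. In (i), $\mu\le Dq^{s-1}=\Lambda^{t+1-s}(q\Lambda)^{s-1}$. In (ii), $D=\Lambda$ and $\mu\le Dqs^2$. In both cases $\mu/T\le N^{-1/8}$. Also $T\ge\kappa s$; in (i) this follows from $T\ge\Lambda^{5/6}$ and \eqref{large}. By \eqref{chernoff}, the bound fails with probability at most $(eN^{-1/8})^T\le n^{-\eps T/9}\le n^{-3s}$. Take a union bound over all sets.
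\end{proof}

Let $H$ be the hypergraph on $[n]$ whose edges are the $(t+1)$-sets contained in some row. Its independent sets are the $t$-feasible sets. Following \cite{YZ}, the largest vertex of an edge is its \emph{head} and the second largest is its \emph{neck}. The order of a hypergraph is \emph{good} if, for every edge $f$ and every vertex $v\notin f$, at most one vertex of $f$ is the head of an edge with neck $v$. The next lemma is a special case of \cite[Theorem 1.1]{YZ}. We recall its proof in Appendix~\ref{app:yz}.

\begin{lemma}[Yu and Zhang]\label{lem:yz}
Suppose a $(t+1)$-uniform hypergraph has a good order, and each vertex is the head of at most $\Gamma$ edges. Let $a\in(0,1)$ satisfy $\Gamma a^t\le\frac12\ln(1/a)$. Then one can sample, in time polynomial in the size of the hypergraph, an independent set that contains each vertex with probability at least $a/4$.
\end{lemma}

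Set
\[
L=\Lambda^{1/24},\qquad\rho=(L/D)^{1/t},\qquad\gamma=5e^tL .
\]
Then $(\rho\Lambda)^t=L\ge1$, and $\rho t\le1$ by \eqref{large}. Let $U$ contain each column $j$ independently with probability $\rho x_j$. Obtain $U'$ from $U$ by simultaneously deleting every $j$ for which one of the following holds in the induced hypergraph $H[U]$.
\begin{enumerate}
\item[(D1)] $j$ is the head of more than $4\gamma$ edges.
\item[(D2)] $j$ is the head of an edge $f$ that shares two or more vertices with another edge $f'$.
\item[(D3)] $j$ is the head of an edge $f$, and there are edges $f_1,f_2$ with distinct heads $u_1,u_2\in f$ and a common neck $v\notin f$, such that $f\cap f_1=\{u_1\}$, $f\cap f_2=\{u_2\}$ and $f_1\cap f_2=\{v\}$.
\end{enumerate}
By (D2), two edges of $H[U']$ share at most one vertex. A violation of goodness in $H[U']$ would therefore be a configuration as in (D3). So the order of $H[U']$ is good.

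\begin{lemma}\label{lem:survive}
$\Pr[j\in U']\ge\rho x_j/2$ for every $j$.
\end{lemma}
\begin{proof}
Write $w(T)=\prod_{u\in T}\rho x_u$. By Lemma~\ref{lem:order} and \eqref{mac}, every column $u$ satisfies
\begin{equation}\label{headsum}
\sum_{f\text{ with head }u}w(f\setminus\{u\})\le5D\frac{(\rho t)^t}{t!}\le\gamma .
\end{equation}
For a set $T$ with $2\le|T|\le t$, put $r=t+1-|T|$. Lemma~\ref{lem:codeg}(i) gives
\begin{equation}\label{cosum}
\sum_{f\supseteq T}w(f\setminus T)\le\Lambda^{r-1/6}\frac{(\rho t)^r}{r!}\le\Lambda^{-1/6}(\rho\Lambda)^te^t\le\gamma\Lambda^{-1/6}.
\end{equation}

Condition on $j\in U$. By \eqref{headsum} and Markov's inequality, (D1) has probability at most $1/4$.

For (D2), sum over $f$, then over $T=f\cap f'$, then over $f'$. By \eqref{headsum} and \eqref{cosum}, the probability is at most $2^{t+1}\gamma^2\Lambda^{-1/6}=50(2e^2)^t\Lambda^{-1/12}$.

For (D3) with $t\ge2$, a given configuration is present with probability
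\[
w(f\setminus\{j\})\,w(f_1\setminus\{u_1\})\,w(f_2\setminus\{u_2,v\}).
\]
Apply \eqref{cosum} to $f_2$, and then \eqref{headsum} to $f_1$ and to $f$. There are at most $(t+1)^2$ choices of $u_1,u_2$. The total is at most $(t+1)^2\gamma^3\Lambda^{-1/6}=125(t+1)^2e^{3t}\Lambda^{-1/24}$.

For (D3) with $t=1$, let $W$ be the set of earlier columns that share a row with $j$. Then $x(W)\le5D$. The configuration requires two sampled members of $W$ in a common row, so its probability is at most $\rho^2\sum_i\sigma_2(x;R_i\cap W)$. To bound this sum, let $S$ contain each $u\in W$ independently with probability $x_u$. Every integer $Y\ge0$ satisfies $\mathbf 1[Y\ge2]\ge\binom Y2-2\binom Y3$. On $R_i\cap W$ we have $3\sigma_3\le\sigma_1\sigma_2\le\sigma_2$. Hence
\[
\Pr[|R_i\cap S|\ge2]\ge\tfrac13\,\sigma_2(x;R_i\cap W).
\]
Lemma~\ref{lem:codeg}(ii) applies to every outcome of $S$, so
\[
\sum_i\sigma_2(x;R_i\cap W)\le3\,\E\big[\kappa|S|+|S|^2D^{-1/6}\big]\le15\kappa D+90D^{11/6}.
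\]
Since $\rho^2=D^{-2+1/12}$, the probability of (D3) is at most $(15\kappa+90)\Lambda^{-1/12}$.

By \eqref{large}, for $K$ large each of (D2) and (D3) has probability at most $1/8$.
\end{proof}

Apply Lemma~\ref{lem:yz} to $H[U']$ with $\Gamma=4\gamma$ and $a=(\ln\Gamma/(4t\Gamma))^{1/t}$. Its hypothesis holds because $\Gamma/\ln\Gamma\ge\sqrt\Gamma$, which gives $\ln(1/a)\ge\ln\Gamma/(2t)=2\Gamma a^t$. The output is $t$-feasible and contains $j$ with probability at least $\rho ax_j/8$. As $\ln\Gamma\ge\ln L=\ln D/(24t)$,
\[
(\rho a)^t=\frac{\ln\Gamma}{80te^tD}\ge\frac1{1920t^2e^t}\cdot\frac{\ln D}{D}.
\]
Thus $\rho a=\Omega(1/G_t)$, with an absolute constant. Finally, $H[U]$ has at most $\sum_i2^{|R_i\cap U|}$ edges, and $\E|R_i\cap U|\le\rho t\le1$. Every fixed moment of this sum is polynomial in $m$, so the expected running time is polynomial.

\subsection{Dense matrices: $\Lambda>N^{3/4}$}
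Now $D>n^{3\eps t/4}$, and \eqref{basic} gives $D\le8d\le8n^{1/\eps}$. Hence
\[
t=O_\eps(1),\qquad\ln D\le2\eps^{-2}\ln N,\qquad G_t\ge N^{0.7}.
\]
W.h.p.\ every column has at least $d/2$ ones. Summing the constraints then gives $\sum_jx_j\le2tm/d=2tN$.

Let $U$ contain each $j$ independently with probability $x_j$, and put $h=\lceil\ln n\rceil$. Call $U$ \emph{regular} if $|U|\le9tN$ and $|R_i\cap U|\le h$ for all $i$. Given $j\in U$, the first condition fails with probability at most $1/3$, and the second with probability at most $mt^h/h!=o(1)$. We will partition every regular $U$ into $O_\eps(G_t)$ sets that are $t$-feasible. The algorithm returns a uniformly random part, or the empty set if $U$ is not regular. This gives the required marginals.

Set
\[
\beta=\eps^2/200,\qquad\ell=\lceil\beta N/G_t\rceil\le N^{0.3},\qquad\theta=\frac{2\beta\ln D}{\ell}\ge N^{-0.3}.
\]
Then $e^{-4\theta\ell}=D^{-8\beta}\ge N^{-0.1}$. If $\ell=1$, the partition into singletons suffices. So let $\ell\ge2$. Then $G_t<N$, so $G_t^t=D/\ln D$. Also $q\ell\le2\beta/G_t$, and therefore
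\begin{equation}\label{rate}
m\ell^{t-1}q^{t+1}=d(q\ell)^t/\ell\le\theta .
\end{equation}
For disjoint sets of columns $I$ and $S$, say that row $i$ \emph{blocks} a pair in $S$ if it contains the pair, $|R_i\cap I|\ge t-1$, and $|R_i\cap S|\le h$.

\begin{lemma}\label{lem:pairs}
W.h.p., for all disjoint $I,S$ with $|I|<\ell$ and $s=|S|\ge N^{1/2}$, at least $e^{-4\theta}\binom s2$ pairs in $S$ are blocked by no row.
\end{lemma}
\begin{proof}
Fix $I$ and $S$, and expose the rows one at a time. Let $Z_i$ count the pairs not blocked by the first $i$ rows, and put $Z_*=e^{-4\theta}\binom s2\ge N^{-0.1}\binom s2$. Define $\xi_i=1-Z_i/Z_{i-1}$ if $Z_{i-1}\ge Z_*$, and $\xi_i=0$ otherwise.

A row blocks at most $h^2$ pairs, so $0\le\xi_i\le h^2/Z_*\le1/2$. It blocks a given pair with probability at most $\ell^{t-1}q^{t+1}$. By \eqref{rate}, the conditional mean of $\xi_i$ is at most $\theta/m$.

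If $Z_m<Z_*$, then $\prod_i(1-\xi_i)<e^{-4\theta}$, and so $\sum_i\xi_i>2\theta$. By \eqref{chernoff}, applied to the variables $\xi_iZ_*/h^2$, this has probability at most
\[
\exp\Big(-\frac{\theta Z_*}{3h^2}\Big)\le\exp\Big(-\frac{sN^{0.1}}{12h^2}\Big)\le n^{-4s}.
\]
For each $s$ there are at most $n^{2s}$ choices of $(I,S)$, so a union bound finishes the proof.
\end{proof}

Let $U$ be regular. While at least $N^{0.7}$ of its columns are unassigned, let $S$ be the set of those columns, let $I=\emptyset$, and repeat the following step $\ell$ times. Choose $u\in S$ to maximize the number of $v\in S\setminus\{u\}$ for which $I\cup\{u,v\}$ is $t$-feasible. Add $u$ to $I$, and replace $S$ by the set of these $v$. After the $\ell$ steps, make $I$ a part.

Throughout, $I\cup\{v\}$ is $t$-feasible for each $v\in S$. So if $I\cup\{u,v\}$ is not $t$-feasible, some row contains $u$, $v$ and $t-1$ members of $I$. Since $U$ is regular, that row blocks $\{u,v\}$. By Lemma~\ref{lem:pairs} and averaging, a step that starts with $|S|\ge N^{1/2}$ leaves at least $e^{-4\theta}(|S|-1)$ columns. By induction,
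\[
|S|\ge e^{-4\theta\ell}N^{0.7}-\ell\ge N^{0.6}-N^{0.3}\ge N^{1/2}
\]
at every step. Thus all $\ell$ steps can be carried out.

The columns left at the end become singletons. The number of parts is at most $9tN/\ell+N^{0.7}\le(9t/\beta+1)G_t$. This completes the proof of the upper bound in Theorem~\ref{thm:gap}. The lower bounds of both theorems are proved in Appendix~\ref{app:lower}.

\section{An application to $b$-matching in random hypergraphs}
Consider a hypergraph with $m$ vertices and $n$ hyperedges, in which each vertex independently joins $k$ random hyperedges. The average size of a hyperedge is $d$. A $b$-matching is a set of hyperedges that covers each vertex at most $b$ times, that is, a $b$-feasible set of columns of $A\sim\mathcal A_k^{m\times n}$. If $d\ge\max\{2,\ln k\}$, then $D=\Theta(d)$, and Theorem~\ref{thm:gap} reads as follows.

\begin{cor}
In the polynomial range, let $d\ge\max\{2,\ln k\}$ and $1\le b<k$. W.h.p.\ the linear relaxation of weighted $b$-matching has integrality gap $\Theta(\min\{(d/\ln d)^{1/b},n/k\})$. A randomized polynomial-time algorithm achieves this factor in expectation, even for weights chosen after the hypergraph is seen.
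\end{cor}

For $b=1$ the factor is sublinear in the size of the hyperedges, in contrast with the worst-case hardness of \cite{LST}.

\appendix
\section{Appendix}
\subsection{Proof of Lemma~\ref{lem:yz}}\label{app:yz}
The process and its analysis are those of \cite{MaS,YZ}. Give every vertex $u$ the mass $w_u=a$, and visit the vertices in order. Select the current vertex $v$ with probability $1-e^{-w_v}$. Say that $v$ \emph{threatens} $u$ if some edge with neck $v$ and head $u$ has all its other vertices selected. Each threatened mass is set to $0$ if $v$ is selected, and is multiplied by $e^{w_v}$ otherwise. Every mass is a martingale, and the selected set is independent.

Fix a vertex $j$, and let $W$ be its mass when it is visited. Then $W\in\{0,ae^X\}$, where $X$ is the sum of $w_v$ over the vertices $v$ that threatened $j$. Since $\E W=a$, there is a probability measure $\mathbb Q$ with density $W/a$.

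Let $f$ be an edge with head $j$ and neck $v$. Take the product of the masses on $f$, replacing the mass of each visited vertex by the indicator of its selection. Until $v$ is visited, this product is a supermartingale. Indeed, by goodness a vertex outside $f$ changes at most one factor. A vertex $u\in f$ replaces $w_u$ by an indicator of mean at most $w_u$, and no other factor increases when $u$ is selected. Since $w_j$ is a martingale, it follows that
\[
\E\big[W\,w_v\,\mathbf 1[f\setminus\{v,j\}\text{ is selected}]\big]\le a^{t+1}.
\]
Summing over $f$ gives $\E_{\mathbb Q}X\le\Gamma a^t\le\frac12\ln(1/a)$, so $\mathbb Q[W\le1]\ge1/2$. Hence $j$ is selected with probability $\E[1-e^{-W}]\ge\frac12\E[W\mathbf 1[W\le1]]\ge a/4$. \qed

\subsection{Lower bounds on error and approximation}\label{app:lower}
Throughout this section we are in the polynomial range, $D\ge D_0(\eps)$ for a large constant $D_0$, and $n$ is large. In particular $\ln D=O_\eps(\ln n)$. Put
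\[
d'=\max\{d,D/100\},\quad q'=\frac{d'}m,\quad\eta=\frac1{\ln D},\quad h=\min\{k,\ln^4D\},\quad s=\lfloor h/q'\rfloor .
\]
Then $D/100\le d'\le D$.

Suppose that $d'>d$. By \eqref{basic}, $D\le\ln k+3$, and so $h=\ln^4D<k$. The minimality of $D$ gives $((D-1)/(ed))^{D-1}<k$, whence
\begin{equation}\label{M}
M:=(d'/d)^{2d'}\le k^{1/3}.
\end{equation}
Thus $q'=qd'/d\le n^{-\eps+1/(6d')}\le n^{-\eps/2}\le1/D$. If instead $d'=d$, then $q'=q$. In both cases
\begin{equation}\label{qprime}
q'\le n^{-\eps/2},\qquad q'\le\max\{1/N,1/D\},\qquad m=d'/q'\ge n^{\eps/2}.
\end{equation}

We work with an $m\times s$ matrix $B$. If $d'=d$, it consists of the first $s$ columns of $A$. Otherwise it is given by the next lemma.

\begin{lemma}\label{lem:embed}
If $d'>d$, then $A$ can be coupled with an $m\times s$ matrix $B$ of independent Bernoulli$(q')$ entries so that w.h.p.\ all but $\eta s/2$ columns of $B$ occur in $A$, at distinct positions.
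\end{lemma}
\begin{proof}
We first pass to independent entries. Let $V_{ij}$, for $i\le m$ and $j\ge1$, be independent and uniform on $[0,1]$. Generate row $i$ of $A$ from left to right, setting $A_{ij}=1$ if $V_{ij}\le(k-r)/(n-j+1)$, where $r$ counts the earlier ones in the row. Set $A'_{ij}=\mathbf 1[V_{ij}\le q]$ for all $j\ge1$.

Let $u=\lfloor n/\sqrt k\rfloor\le n/2$. For $j\le u$ the two thresholds differ by at most $2|r-q(j-1)|/n$. Here $r$ has mean $q(j-1)$ and variance at most $qu\le\sqrt k$. So $\Pr[A_{ij}\ne A'_{ij}]\le2k^{1/4}/n$. The number $X$ of disagreements in the first $u$ columns therefore has mean at most $2mk^{-1/4}\le m/(2D)$.

If $k\ge\ln n$, Markov's inequality gives $\Pr[X\ge m/D]\le2Dk^{-1/4}=o(1)$. If $k<\ln n$, note that $X$ is a sum of $m$ independent row counts, each with second moment $O(k)$. Chebyshev's inequality then gives $\Pr[X\ge m/D]=O(kD^2/m)=o(1)$. So w.h.p.\ at most $m/D\le\eta s/4$ of the first $u$ columns of $A$ and $A'$ differ.

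Next we raise the density. Let $\nu$ and $\nu'$ be the laws of a column with independent Bernoulli$(q)$ and Bernoulli$(q')$ entries. Call a column \emph{typical} if it has at most $2d'$ ones. Let $\zeta\le e^{-d'/3}\le\eta/8$ be the $\nu'$-probability of being atypical. A typical column $v$ has $\nu'(v)/\nu(v)\le(q'/q)^{2d'}=M$.

Scan the columns of $A'$, and accept each typical column $v$ with probability $\nu'(v)/(M\nu(v))$. The accepted columns are independent samples of $\nu'$ conditioned on being typical. By \eqref{M} and $k\ge e^{D-3}$, the expected number accepted among the first $u$ columns is
\[
\frac{u(1-\zeta)}M\ge\frac{k^{1/6}}{4q}\ge\frac{2h}{q}\ge2s .
\]
Since $s\to\infty$, w.h.p.\ at least $s$ of them are accepted.

Build $B$ column by column. Independently with probability $\zeta$, use a fresh sample of $\nu'$ conditioned on being atypical. Otherwise use the next accepted column. The columns of $B$ are then independent with law $\nu'$. Since $\eta s\to\infty$, w.h.p.\ at most $\eta s/4$ of them are fresh. Adding the two losses proves the lemma.
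\end{proof}

\begin{lemma}\label{lem:lower}
Let $1\le b\le t<k$, $t\le\ln D$ and $0<\lambda\le\min\{t,k/3\}$. Suppose that
\begin{equation}\label{cond}
D\lambda^t\pi(t+1)e^{-3\lambda}\ge400\ln(eh/\lambda).
\end{equation}
Then w.h.p.\ there is a set $S$ of columns of $A$ such that
\begin{enumerate}
\item[(i)] some $x\in[0,1]^n$ with $Ax\le b$ has $x(S)\ge(1-3\eta)b/q'$, and
\item[(ii)] every $t$-feasible subset of $S$ has at most $\lambda/q'+t$ elements.
\end{enumerate}
\end{lemma}
\begin{proof}
The row sums $Y_i$ of $B$ are independent, binomial or hypergeometric, with mean at most $h$. Delete every column of $B$ that meets a row with $Y_i>(1+\eta)h$. If $h=k$, then $B=A$ and nothing is deleted. Otherwise $\eta^2h=\ln^2D$. Put $Z_i=Y_i\mathbf 1[Y_i>(1+\eta)h]$. By the Cauchy--Schwarz inequality and \eqref{chernoff},
\[
\E Z_i\le\E Z_i^2\le O(h^2)\,e^{-(\ln^2D)/6}\le D^{-2}.
\]
By Chebyshev's inequality, with probability at least $1-4/m$ we delete at most $\sum_iZ_i\le m/D\le\eta s/2$ columns.

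Let $S$ be the set of positions in $A$ of the surviving columns, omitting the exceptions in Lemma~\ref{lem:embed}. W.h.p.\ $|S|\ge(1-\eta)s$. Put $x_j=b/((1+\eta)h)$ on $S$ and $x_j=0$ elsewhere. Then $Ax\le b$, and $x_j\le1$ because $b\le t\le h$. Since $q'\le\eta$, we have $s\ge(1-\eta)h/q'$. This gives (i).

For (ii), let $\ell=\lceil\lambda/q'\rceil+t\le n/2$. We show that w.h.p.\ no $\ell$ columns of $B$ are $t$-feasible. We may assume $\ell\le s$. Fix $\ell$ columns and a row. For either definition of $B$, the row contains $t+1$ specified columns with probability at least $(t+1)!\,\pi(t+1)(q')^{t+1}$. Given this, it avoids the other $\ell-t-1$ columns with probability at least $(1-2q')^\ell\ge e^{-3q'\ell}\ge e^{-3\lambda}/2$. So it contains exactly $t+1$ of the $\ell$ columns with probability at least
\[
\tfrac12\,\ell(\ell-t)^t(q')^{t+1}\pi(t+1)e^{-3\lambda}
\ge\frac{\ell}{200m}\,D\lambda^t\pi(t+1)e^{-3\lambda}
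\ge\frac{2\ell}m\ln\frac{eh}\lambda .
\]
The rows are independent, so the $\ell$ columns are $t$-feasible with probability at most $(\lambda/(eh))^{2\ell}$. There are at most $(es/\ell)^\ell\le(eh/\lambda)^\ell$ choices of columns. Since $\lambda\le h$, the total failure probability is at most
\[
\Big(\frac\lambda{eh}\Big)^\ell\le\min\{\lambda,e^{-\lambda/q'}\}\le\max\{\sqrt{q'},e^{-1/\sqrt{q'}}\}=o(1).\qedhere
\]
\end{proof}

In both proofs below, $c$ is the indicator vector of the set $S$ of Lemma~\ref{lem:lower}.

\begin{proof}[Proof of Theorem~\ref{thm:error}(b)]
The minimality of $\tau$ gives $D\pi(\tau-1)>1$, so $D>(\tau-1)!$ and $k\ge\tau-1$. For large $\tau$ we therefore have $D\ge D_0$ and $\tau\le\ln D$. Take $b=1$, $t=\tau-3$ and $\lambda=1-4\eta$. Then $\lambda^t\ge(1-4\eta)^{1/\eta}\ge e^{-5}$, and by \eqref{basic},
\[
D\pi(t+1)\ge(\tau-1)D\pi(\tau-1)>\tau-1 .
\]
So the left side of \eqref{cond} is at least $e^{-8}(\tau-1)$. Either $\tau=k+1$, or $D\le1/\pi(\tau)\le\tau^\tau$. In both cases $h\le\tau^8$, so the right side of \eqref{cond} is $O(\ln\tau)$. Hence Lemma~\ref{lem:lower} applies for large $\tau$.

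By \eqref{qprime}, $t<\eta/q'$. So every $z\in\{0,1\}^n$ with $\|Az\|_\infty\le\tau-3$ satisfies
\[
c\cdot z\le(1-4\eta)/q'+t<(1-3\eta)/q'\le c\cdot x .\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:gap}]
An objective supported on one column shows that $\gap_{b,t}(A)\ge1$. We may therefore assume that $g=(D/\ln D)^{1/t}$ exceeds a large constant depending on $\eps$. Then $D\ge D_0$, $t\le\ln D$, and $\lambda:=10^4t/g\le t/3$.

We have $\pi(t+1)\ge(t+1)^{-(t+1)}\ge(4t)^{-t}$ and $e^{-3\lambda}\ge e^{-t}$. So the left side of \eqref{cond} is at least $(10^4/(4e))^t\ln D\ge800\ln D$. The right side is at most $800\ln D$, because $eh\le D$ and $1/\lambda\le D$. Thus Lemma~\ref{lem:lower} applies. By \eqref{qprime}, $q'\le1/G_t$. Hence w.h.p.
\[
\gap_{b,t}(A)\ge\frac{(1-3\eta)b}{\lambda+tq'}\ge\frac{1}{2(10^4+1)}\cdot\frac bt\,G_t .\qedhere
\]
\end{proof}
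\end{document}
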